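\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert#1\rVert}
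\newcommand{\inp}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic gradient with learned anisotropy:\\ the optimal convergence exponent for uniform parameters\\ of unknown importance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control variates let stochastic gradient methods beat the Monte Carlo rate when they come from spaces that approximate the gradient at the minimizer. With many random parameters, choosing such spaces requires knowing which parameters matter at a point that has yet to be computed. We show that the optimal convergence exponent can be reached without this knowledge. We consider strongly convex objectives with mean-square Lipschitz gradients and countably many independent uniform parameters, and we count gradient evaluations only. Suppose that the parametric derivatives of the gradient at the minimizer are bounded by $M|\nu|!\,b^\nu$ for an unknown and arbitrarily ordered sequence $b\in\ell^p$, $0<p<1$. We construct one method, which is given neither $b$ nor $p$, whose root mean squared error after $N$ evaluations is $O(N^{-r})$ for every $r<2/p-1/2$. No randomized method has a larger worst-case exponent, even if it is given $b$. Linear methods with data-independent nodes and weights cannot beat $N^{-1/2}$ uniformly over these problems. The method learns the importance of the parameters with a perceptron driven by randomized mixed differences. The result is asymptotic, and its constants are large.
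\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the stochastic optimization problem
\begin{equation}\label{eq:problem}
\min_{u\in U} J(u):=\E[g(u,Y)],
\end{equation}
where $U$ is a Hilbert space, $J$ is strongly convex, and $Y=(Y_1,Y_2,\dots)$ is a sequence of independent random variables, uniform on $[-1,1]$. The standard example is the optimal control of a PDE whose coefficient is a random field expanded in a series. One evaluation of $\nabla g(u,y)$ then takes a state solve and an adjoint solve, so we measure work by the number $N$ of gradient evaluations. Stochastic gradient descent (SGD) approximates the minimizer $u^*$ with a root mean squared error of order $N^{-1/2}$. We ask how much faster one can converge if the gradient is regular in $y$, but nothing is known about the relative importance of the parameters.

\subsection{Variance reduction and anisotropy}

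Nobile, Raviola and Schaeffer \cite{NRS} introduced the SG-LSCV method, which fits a control variate to past gradients by weighted least squares on prescribed spaces $\mathbb V_m$. Their analysis requires only one function to be well approximated, namely
\[
\psi^*:=\nabla g(u^*,\cdot).
\]
If its projection error is $O(m^{-\eta})$, their bound on the root mean squared error is at best of order $N^{-(\eta+1/2)}$, up to logarithms. The spaces must therefore be adapted to a function that is defined through the unknown minimizer. Their experiments show how a poor index set slows the method down, and they suggest building the index sets adaptively, without knowledge of $u^*$.

With infinitely many parameters this issue determines the rate. The usual regularity estimate is
\begin{equation}\label{eq:intro-reg}
\sup_y\norm{\partial^\nu\psi^*(y)}_U\le M\,|\nu|!\,b^\nu,\qquad b\in\ell^p,\quad 0<p<1,
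\end{equation}
and it corresponds to the polynomial approximation exponent $\eta=1/p-1/2$ \cite{CDS}. The sequence $b$ describes the anisotropy. When it is known, the best exponent offered by \cite{NRS} is $1/p$. For the simpler task of computing one expectation, higher order quasi-Monte Carlo (QMC) rules also have order $1/p$ \cite{DKLNS}, and Smolyak rules have every order below $2/p-1$ \cite{ZS}. Both are constructed from $b$.

Less is available when $b$ is unknown. Median QMC rules \cite{GL,GSM} need no weights and essentially reproduce the bounds of QMC rules constructed for them. To our knowledge these bounds do not go beyond order $1/p$. Compressed sensing \cite{ABW} gives near-best polynomial approximations if the variables are roughly ordered by importance. Without an ordering, Adcock, Dexter and Moraga \cite{ADM} proved that deterministic recovery of holomorphic functions from finitely many samples does not converge uniformly, even with adaptive sampling.

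\subsection{Summary of main contributions}

We show that, for problem \eqref{eq:problem}, ignorance of the anisotropy costs nothing in the convergence exponent.
\begin{enumerate}
\item We construct an unbiased, adaptive estimator of the mean of a Hilbert-valued function of $Y$, and prove an oracle inequality for its variance (Theorem~\ref{thm:oracle}). It uses $n^{1+o(1)}$ evaluations. On functions of moderate degree in the binary digits of $y$, and up to a superalgebraically small term, it does as well as $n$ Monte Carlo samples with the best control variate from a family of anisotropic spaces. These spaces have dimension up to about $n^2$, and the family contains every ordering of the variables.

\item We use this estimator in SGD. Under strong convexity, mean-square Lipschitz continuity of the gradient, and \eqref{eq:intro-reg} at the minimizer only, the root mean squared error is $O(N^{-r})$ for every
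\[
r<2\eta+\tfrac12=\tfrac2p-\tfrac12
\]
(Theorem~\ref{thm:main}). The gain over Monte Carlo is thus $2\eta$, compared with $\eta$ in \cite{NRS}. The method is given the convexity and Lipschitz constants and nothing about the parametric regularity. The exponent $2\eta+1/2$ also holds for a second class, which is suited to locally supported expansions.

\item We prove that no randomized method has a larger worst-case exponent on either class, even if the anisotropy is revealed to it. We also prove that linear methods with data-independent nodes and weights are limited to $N^{-1/2}$ when it is not revealed (Theorem~\ref{thm:lower}). This covers SG-LSCV with any spaces fixed in advance.
\end{enumerate}

These are results on the number of gradient evaluations. The factor $n^{o(1)}$ is large, and the auxiliary arithmetic, which we do not count, is superpolynomial in $n$ as described. We treat only the uniform distribution and report no experiments.

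\subsection{Other related approaches}

Dimension-adaptive sparse grids \cite{GG} are the practical tool for unknown anisotropy. Their convergence has been proved for affine elliptic equations with the help of residual estimators \cite{EEST,FS}, which require access to the equation. QMC rules with known weights were applied to optimal control in \cite{GKKSS}. Smoothness in finitely many data variables is exploited by the gradient methods of \cite{JMS,LLM}.

Our new ingredient is a procedure that learns the anisotropy without approximating the function. It borrows the estimation of influences on random cells from junta testing \cite{FKRSS} and sketching \cite{CM}, perfect hash families from color-coding \cite{AYZ}, and the potential argument for the perceptron \cite{Novikoff}. Once the anisotropy is learned, we apply an auxiliary cubature rule assembled from known tools. Kuperberg \cite{Kuperberg} and Victoir \cite{Victoir} thinned product rules with binary codes. We use the generalized Goppa codes of Bezzateev and Shekhunova \cite{BS} for this purpose, together with Smolyak's construction. The first lower bound uses the classical average-case technique of information-based complexity \cite{TWW}.

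\subsection{Organization of the paper}

Section~\ref{sec:algorithm} states the assumptions and describes the algorithm. Section~\ref{sec:analysis} contains the convergence analysis and the lower bounds. Section~\ref{sec:pde} applies the results to elliptic optimal control. Two auxiliary propositions are proved in the appendices.

\section{The SG-LA algorithm}\label{sec:algorithm}

\subsection{Regularity at the minimizer}

Let $U$ be a real separable Hilbert space, let $\Gamma=[-1,1]^{\N}$, and let $\rho$ be the uniform product measure on $\Gamma$. Finitely many parameters are a special case. For a $U$-valued function $f$ on a probability space, $\norm f$ is its $L^2$ norm, $\bar f$ is its mean, and $\Var f=\norm{f-\bar f}^2$.

\begin{assumption}[Strong convexity]\label{ass:convex}
The function $J$ is differentiable and $\alpha$-strongly convex, with $\alpha>0$.
\end{assumption}

\begin{assumption}[Mean-square Lipschitz continuity]\label{ass:lip}
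The gradient $\nabla g$ with respect to $u$ is jointly measurable. For all $u,u'\in U$ we have $\nabla g(u,\cdot)\in L^2_\rho(\Gamma;U)$, $\nabla J(u)=\E[\nabla g(u,Y)]$, and
\[
\norm{\nabla g(u,\cdot)-\nabla g(u',\cdot)}\le L\norm{u-u'}_U .
\]
\end{assumption}

We write $\kappa=L/\alpha\ge1$. Multi-indices $\nu$ are finitely supported, with $|\nu|=\sum_j\nu_j$, $\nu!=\prod_j\nu_j!$ and $b^\nu=\prod_jb_j^{\nu_j}$.

\begin{definition}\label{def:classes}
Let $B,M>0$. Let $\psi:\Gamma\to U$ be measurable, and infinitely differentiable in each finite set of variables when the others are fixed.
\begin{enumerate}[label=(\roman*)]
\item For $\eta>1/2$ and $1/p=\eta+1/2$, we write $\psi\in\cD(\eta,B,M)$ if there is a positive sequence $b$ such that
\[
\sum_jb_j^p\le B,\qquad \sup_{y\in\Gamma}\norm{\partial^\nu\psi(y)}_U\le M|\nu|!\,b^\nu\quad\text{for all }\nu .
\]
\item For $\eta>0$, we write $\psi\in\cH(\eta,B,M)$ if there is a positive sequence $\varrho$ such that
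\[
\sum_j\varrho_j^{-1/\eta}\le B,\qquad \sum_\nu\frac{\varrho^{2\nu}}{(\nu!)^2}\norm{\partial^\nu\psi}^2\le M^2 .
\]
\end{enumerate}
\end{definition}

The sequences $b$ and $\varrho$ depend on $\psi$ and need not be monotone. Both classes are therefore invariant under permutations of the variables. The second class is modeled on the weighted summability conditions of \cite{BCM}.

\begin{example}[Anisotropy created by the minimizer]
Let $U=\ell^2$ and $g(u,y)=\frac12\norm{u-w}_U^2+\frac14\sum_jy_ju_j^2$. Then $u^*=w$ and $\psi^*(y)=\frac12(y_jw_j)_{j\ge1}$. If $w\in\ell^p$, then $\psi^*\in\cD(\eta,B,M)$ for suitable $B$ and $M$. The importance of $y_j$ is $|u_j^*|$, so it cannot be read off before the problem is solved. At a design $u\notin\ell^p$, the gradient satisfies no bound of this type.
\end{example}

\subsection{Review of Walsh expansions}

Let $\cI$ be a finite or countable set, and give $\{\pm1\}^{\cI}$ the uniform product measure. The functions $\chi_S(x)=\prod_{i\in S}x_i$, with $S\subset\cI$ finite, form an orthonormal basis. We write $f=\sum_S\hat f(S)\chi_S$, with $\hat f(S)\in U$. For a sequence $\pi$ indexed by $\cI$ we put $\pi^S=\prod_{i\in S}\pi_i$ and $\pi(S)=\sum_{i\in S}\pi_i$. We regard a function on $\Gamma$ as a function on $\{\pm1\}^{\N\times\N}$ through the measure-preserving map
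\[
y_j=\sum_{l\ge1}2^{-l}x_{j,l}.
\]

The estimator has one parameter, an integer $R\ge1$. We set
\begin{equation}\label{eq:parameters}
n=2^R,\qquad k=\Big\lceil\frac{R}{\sqrt{\log_2(2R)}}\Big\rceil,\qquad \Theta=\Big(1+\frac Rk\Big)^k .
\end{equation}
Then $1\le k\le R$, $\max\{2^k,1+R\}\le\Theta\le e^R$, and $\Theta=n^{o(1)}$ as $R\to\infty$. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line. For every fixed $c\ge1$, the quantities $c^k$, $R^c$, $(1+cR/k)^k$ and $\binom{\lceil cR\rceil+2k}{2k}$ are bounded by fixed powers of $\Theta$. We use this without further comment.

We write $f=f^{\le}+f^{>}$, where $f^{\le}$ collects the terms with $|S|\le k$. Bonami's inequality \cite[Chapter 9]{ODonnell} states that the positive operator $\chi_S\mapsto3^{-|S|/2}\chi_S$ is a contraction from $L^2$ to $L^4$. By positivity this extends to $U$-valued functions, and so
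\begin{equation}\label{eq:bonami}
\E\norm{f^{\le}(x)}_U^4\le9^k\norm{f^{\le}}^4 .
\end{equation}

We can now define the benchmark for the estimator. Call $\pi\in[0,1]^{\cI}$ \emph{admissible} if $\sum_i\pi_i\le k$, and let
\begin{equation}\label{eq:benchmark}
\cE_R(f)^2:=\inf_{\pi\text{ admissible}}\Bigg(\frac1n\sum_{|S|\le k,\ \pi^S<n^{-2}}\norm{\hat f(S)}_U^2+\norm{f^{>}}^2\Bigg).
\end{equation}
If $f^>=0$, the bracket is the variance of an average of $n$ Monte Carlo samples with the best control variate from the span of $\{\chi_S:|S|\le k,\ \pi^S\ge n^{-2}\}$. For example, if $k\ge2$ and $\pi_i=1/n$ on $n$ indices, this space contains all products of two of these variables. Since $\cE_R$ is an infimum of seminorms dominated by the $L^2$ norm,
\begin{equation}\label{eq:E-lip}
\cE_R(f)\le\norm f,\qquad \cE_R(f+f')\le\cE_R(f)+\norm{f'} .
\end{equation}

\subsection{A gradient estimator that learns the anisotropy}

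Put $H=R+4k+1$ and $D=2^{R^2+1}$, and write $[D]=\{1,\dots,D\}$. We first treat a function $f:\{\pm1\}^D\to U$. Our guess of the anisotropy is a vector of \emph{lengths} $\theta$, where $\theta_i$ stands for $\log_2(1/\pi_i)$, truncated at $H$. It ranges over the compact convex set
\[
\cK=\Big\{\theta\in[0,H]^D:\ \sum_i\big(2^{-\theta_i}-2^{-H}\big)\le k\Big\}.
\]

\subsubsection{Cubature for given lengths}

Given $\theta$, all terms of degree at most $k$ and of length up to about $2R$ can be integrated exactly with about $2^R$ points.

\begin{proposition}\label{prop:cubature}
For each $\theta\in\cK$ there is a random linear rule $Q_\theta$ with at most $n\Theta^C$ nodes such that, for every $f:\{\pm1\}^D\to U$, we have $\E[Q_\theta f]=\bar f$ and
\begin{equation}\label{eq:cubature}
\E\norm{Q_\theta f-\bar f}_U^2\le\Theta^C\Bigg(\frac1n\sum_{|S|\le k,\ \theta(S)>2R+8k}\norm{\hat f(S)}_U^2+\norm{f^>}^2\Bigg).
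\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cubature}.
\end{proof}

The task is to find a $\theta$ that makes the sum in \eqref{eq:cubature} small. There may be $n^2$ relevant coefficients, so we cannot afford to estimate them. Ranking the variables by their effect on $f$ is also unreliable. A variable may need a short length because it occurs in many high-order interactions, while much larger low-order terms dominate the ranking. We therefore remove the terms that the current $\theta$ already handles, and examine what remains.

\subsubsection{Filters}

For $A\subset[D]$, let $x^A$ be $x$ with the signs in $A$ reversed, and put
\[
\Delta_Af(x)=\tfrac12\big(f(x)-f(x^A)\big).
\]
This is the orthogonal projection onto the terms with $|S\cap A|$ odd.

For each $q\in[k]$, fix a family of colorings $c:[D]\to[q]$ such that every $q$-element set is colored bijectively by at least one of them. A random coloring does so for a given set with probability $q!/q^q\ge e^{-q}$. By a union bound, $\lceil e^qq\log D\rceil+1$ colorings suffice. The family $\cP(\theta)$ of \emph{filters} consists of the operators
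\begin{equation}\label{eq:filter}
P=\Delta_{A_1}\cdots\Delta_{A_q},\qquad A_j=\{i:\ c(i)=j,\ \theta_i\ge m_j\}.
\end{equation}
Here $q\in[k]$, $c$ is one of the fixed colorings, and $m_1,\dots,m_q$ are nonnegative integers with sum $2R+7k$. Counted with multiplicity, the number $|\cP|$ of filters does not depend on $\theta$ and is at most $\Theta^C$. One value of $Pf$ costs at most $2^k$ values of $f$.

The next lemma measures a filtered function and the contribution of each variable to it.

\begin{lemma}\label{lem:estimation}
Let $\phi:\{\pm1\}^D\to U$, $\varepsilon,\zeta\in(0,1/2)$ and $v\in(0,1]$. Put $a=\norm{\phi^\le}$ and $a_i=\norm{\Delta_{\{i\}}\phi^\le}$.
\begin{enumerate}[label=(\roman*)]
\item From $C9^k\varepsilon^{-2}\log(1/\zeta)$ values of $\phi$ one can compute a number $\tilde a$ that satisfies, with probability at least $1-\zeta$,
\begin{equation}\label{eq:est-norm}
|\tilde a-a|\le\varepsilon a+3\norm{\phi^>}.
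\end{equation}
\item From $Ck9^k\varepsilon^{-4}v^{-1}\log(1/\zeta)$ values of $\phi$ one can compute numbers $\tilde a_1,\dots,\tilde a_D$, each of which satisfies, with probability at least $1-\zeta$,
\begin{equation}\label{eq:est-infl}
|\tilde a_i-a_i|\le\varepsilon a_i+2\varepsilon\sqrt v\,a+3\norm{\phi^>}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Consider the empirical $L^2$ norm on $\lceil8\cdot9^k/\varepsilon^2\rceil$ independent uniform points. By \eqref{eq:bonami} and Chebyshev's inequality, the empirical norm of $\phi^\le$ is within $\varepsilon a$ of $a$, except with probability $1/8$. By Markov's inequality, the empirical norm of $\phi^>$ is at most $3\norm{\phi^>}$, except with probability $1/9$. The empirical norm of $\phi$ thus satisfies \eqref{eq:est-norm} with probability at least $3/4$. Take the median of $C\log(1/\zeta)$ independent repetitions.

(ii) Assign the indices independently and uniformly to $\lceil8k/(\varepsilon^2v)\rceil$ cells. For each cell $A$, apply (i) to $\Delta_A\phi$ with failure probability $1/8$, and give the result to every $i\in A$. If $A$ is the cell of $i$, then
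\[
\norm{(\Delta_A-\Delta_{\{i\}})\phi^\le}^2\le\sum_{j\in A\setminus\{i\}}a_j^2 .
\]
Since $\sum_ja_j^2\le ka^2$, the right-hand side has expectation at most $\varepsilon^2va^2/8$. It is therefore at most $\varepsilon^2va^2$ with probability at least $7/8$. With probability at least $3/4$, the value given to $i$ then differs from $a_i$ by at most
\[
\varepsilon\sqrt v\,a+\varepsilon(a_i+\varepsilon\sqrt v\,a)+3\norm{\phi^>}.
\]
Repeat $C\log(1/\zeta)$ times and take the median for each $i$.
\end{proof}

\subsubsection{Learning the lengths}

Algorithm~\ref{alg:learn} selects the filter with the largest output and shortens the variables that contribute to it. Finding all variables whose relative contribution exceeds $v$ costs about $1/v$ evaluations. We draw the threshold $v$ uniformly at random. Each variable is then selected with probability close to its relative contribution, while the expectation of $1/v$, above a cutoff, is only logarithmic. The parameters are
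\[
T=2^{H+2},\qquad\varepsilon=\frac1{20H},\qquad\zeta=\frac{2^{-R^2-1}}{(R^2+1)\,T\,(|\cP|+D)} .
\]
Note that $H\ge6$ and $\log(1/\zeta)\le CR^2$.

\begin{algorithm}[ht]
\caption{One learning run}\label{alg:learn}
\begin{algorithmic}[1]
\State \textbf{Input:} access to $f:\{\pm1\}^D\to U$. \textbf{Output:} points of $\cK$ with scores.
\State Set $\theta^0=(H,\dots,H)$ and $\mathrm{cost}=0$
\For{$s=0,\dots,T-1$}
\State For each $P\in\cP(\theta^s)$, compute $\tilde a(P)$ by Lemma~\ref{lem:estimation}(i) with $\phi=Pf$
\State Let $P_s$ maximize $\tilde a(P)$, and record $\theta^s$ with score $\tilde a(P_s)$
\State Draw $V_s$ uniformly from $(0,1)$, and set $I_s=\emptyset$
\If{$V_s\ge2^{-H}$}
\State Add $1/V_s$ to $\mathrm{cost}$, and stop the run if $\mathrm{cost}>4TH$
\State Compute $\tilde a_1,\dots,\tilde a_D$ by Lemma~\ref{lem:estimation}(ii) with $\phi=P_sf$ and $v=V_s$
\State Set $I_s=\{i:\tilde a_i\ge\sqrt{V_s}\,\tilde a(P_s)\}$
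\EndIf
\State Let $\theta^{s+1}$ be the Euclidean projection of $\theta^s-\mathbf 1_{I_s}$ onto $\cK$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{The full method}

For $\psi\in L^2_\rho(\Gamma;U)$, viewed as a function of the digits indexed by $\cI=\N\times\N$, the estimator $\cQ_R\psi$ is computed in three steps.
\begin{enumerate}[label=(\alph*)]
\item \emph{Fold.} Draw independent uniform values $h(i)\in[D]$ and $\xi_i\in\{\pm1\}$ for $i\in\cI$. Define
\[
f(x)=\psi\big((\xi_i\,x_{h(i)})_{i\in\cI}\big),\qquad x\in\{\pm1\}^D .
\]
\item \emph{Learn.} Perform $R^2+1$ independent runs of Algorithm~\ref{alg:learn} on $f$. Let $\hat\theta$ be a recorded point with the smallest score.
\item \emph{Integrate.} Return the average of $\lceil2\Theta^{C_0}\rceil$ independent copies of $Q_{\hat\theta}f$. The absolute constant $C_0$ is fixed in \eqref{eq:C0}.
\end{enumerate}
One value of $f$ costs one value of $\psi$. Each of the finitely many points that can be queried is uniformly distributed, so the estimator is well defined on $L^2_\rho$.

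Algorithm~\ref{alg:sgla} is SGD with this estimator and increasing $R$. We call it stochastic gradient with learned anisotropy (SG-LA).

\begin{algorithm}[ht]
\caption{SG-LA}\label{alg:sgla}
\begin{algorithmic}[1]
\State \textbf{Input:} initial guess $u_0$ and constants $\alpha,L$. \textbf{Output:} iterates $u_1,u_2,\dots$
\State Set $\tau=\alpha/(4L^2)$ and $u=u_0$
\For{$R=1,2,\dots$}
\For{$t=1,\dots,\lceil4\kappa^2R^2\rceil$}
\State Update $u\gets u-\tau\,\cQ_R[\nabla g(u,\cdot)]$, with fresh randomness
\EndFor
\State Set $u_R=u$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:analysis}

\subsection{Analysis of the learning step}

Throughout this subsection $f:\{\pm1\}^D\to U$ is fixed, and $\cE=\cE_R(f)$. We measure the quality of $\theta$ by
\[
\Phi(\theta)=\max_{P\in\cP(\theta)}\norm{Pf^\le}.
\]

\begin{lemma}\label{lem:filter}
Let $\theta\in\cK$. If $P\in\cP(\theta)$ and $P\chi_S\ne0$, then $\theta(S)\ge2R+7k$. Moreover,
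\begin{equation}\label{eq:filter-tail}
\sum_{|S|\le k,\ \theta(S)>2R+8k}\norm{\hat f(S)}_U^2\le|\cP|\,\Phi(\theta)^2 .
\end{equation}
\end{lemma}
\begin{proof}
If $P\chi_S\neq0$, then $S$ meets each of the disjoint sets $A_j$ in \eqref{eq:filter}. Hence $\theta(S)\ge\sum_jm_j=2R+7k$.

Now let $|S|=q\le k$ and $\theta(S)>2R+8k$. Choose a coloring that is bijective on $S$, and let $i_j\in S$ have color $j$. Since $\sum_j\lfloor\theta_{i_j}\rfloor\ge2R+7k$, there are integers $0\le m_j\le\theta_{i_j}$ with sum $2R+7k$. For the corresponding filter, $S\cap A_j=\{i_j\}$ for each $j$, so $P\chi_S=\chi_S$. Every set in the sum is thus kept by some filter, which gives \eqref{eq:filter-tail}.
\end{proof}

In dimension $D$ the bracket in \eqref{eq:benchmark} takes finitely many values. Fix a minimizing $\pi$ and put
\[
\theta_i^*=\min\{H,\log_2(1/\pi_i)\},\qquad\Xi=200\,H\,2^{H/2}\,\cE .
\]
Then $\theta^*\in\cK$, because $2^{-\theta_i^*}-2^{-H}\le\pi_i$. Every $\theta\in\cK$ satisfies $\sum_i(2^{H-\theta_i}-1)\le k2^H$. For $t\ge0$ we have $t\le\frac32(2^t-1)$ and $t^2\le2(2^t-1)$, and so
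\begin{equation}\label{eq:diameter}
\norm{\theta-\theta^*}_1\le3k2^H\quad\text{for all }\theta\in\cK,\qquad\norm{\theta^0-\theta^*}_2^2\le2k2^H .
\end{equation}
These bounds do not depend on $D$.

An \emph{idealized run} is Algorithm~\ref{alg:learn} with two changes. The stopping rule is ignored, and any estimate that violates \eqref{eq:est-norm} or \eqref{eq:est-infl} is replaced by the exact value. Both inequalities then always hold. In them, $\norm{(Pf)^>}\le\norm{f^>}\le\cE$.

\begin{lemma}\label{lem:drift}
In an idealized run, let $\mathcal F_s$ be the history up to and including the choice of $P_s$. On the event $\Phi(\theta^s)>\Xi$,
\[
\E\big[\norm{\theta^{s+1}-\theta^*}_2^2\,\big|\,\mathcal F_s\big]\le\norm{\theta^s-\theta^*}_2^2-2k .
\]
\end{lemma}
\begin{proof}
Let $\phi=P_sf$, let $a$ and $a_i$ be as in Lemma~\ref{lem:estimation}, and drop the index $s$. Since $P_s$ has the largest estimate, \eqref{eq:est-norm} gives $(1+\varepsilon)a+3\cE\ge(1-\varepsilon)\Phi(\theta)-3\cE$. Hence
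\begin{equation}\label{eq:a-large}
a\ge\tfrac12\Phi(\theta)>100\,H\,2^{H/2}\,\cE .
\end{equation}
Define a probability distribution on sets with $|S|\le k$, and its marginals, by
\[
\mu(S)=\frac{\norm{\hat\phi(S)}_U^2}{a^2},\qquad w_i=\sum_{S\ni i}\mu(S)=\frac{a_i^2}{a^2}.
\]
We have $w_i\le1$ and $\sum_iw_i\le k$.

\emph{Step 1: the marginals separate $\theta$ from $\theta^*$.} By Lemma~\ref{lem:filter}, $\theta(S)\ge2R+7k$ on the support of $\mu$. If $\pi^S\ge n^{-2}$, then $\theta^*(S)\le2R$. The other sets satisfy $\theta^*(S)\le kH$. By \eqref{eq:benchmark} and \eqref{eq:a-large}, their total mass is at most $n\cE^2/a^2\le1/H$. Therefore
\begin{equation}\label{eq:margin}
\inp{\theta-\theta^*}{w}=\sum_S\mu(S)\big(\theta(S)-\theta^*(S)\big)\ge(2R+7k)-2R-k=6k .
\end{equation}

\emph{Step 2: the set $I$ has almost these marginals.} Suppose that $V\ge2^{-H}$. Then \eqref{eq:a-large} gives $3\cE\le\varepsilon\sqrt V\,a$, so that
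\[
|\tilde a-a|\le2\varepsilon a,\qquad|\tilde a_i-a_i|\le\varepsilon a_i+3\varepsilon\sqrt V\,a .
\]
If $i\in I$, it follows that $(1+\varepsilon)a_i\ge(1-5\varepsilon)\sqrt V\,a$. If $i\notin I$, it follows that $(1-\varepsilon)a_i<(1+5\varepsilon)\sqrt V\,a$. Since $\varepsilon=1/(20H)\le1/120$,
\[
\Big(\frac{1+\varepsilon}{1-5\varepsilon}\Big)^2\le1+14\varepsilon\le1+\frac1H,\qquad
\Big(\frac{1-\varepsilon}{1+5\varepsilon}\Big)^2\ge1-12\varepsilon\ge1-\frac1H .
\]
Recalling that $I=\emptyset$ when $V<2^{-H}$, we obtain
\[
\{2^{-H}\le V\le(1-1/H)w_i\}\subset\{i\in I\}\subset\{V\le(1+1/H)w_i\}.
\]
The variable $V$ is uniform and independent of $\mathcal F_s$. Hence $w_i':=\Prob(i\in I\mid\mathcal F_s)$ satisfies
\[
|w_i'-w_i|\le w_i/H+2^{-H},\qquad\sum_iw_i'\le2k .
\]

\emph{Step 3: the distance decreases.} Using $|\theta_i-\theta_i^*|\le H$, \eqref{eq:diameter} and \eqref{eq:margin},
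\[
\inp{\theta-\theta^*}{w'}\ge6k-\sum_iw_i-2^{-H}\norm{\theta-\theta^*}_1\ge2k .
\]
Projection onto $\cK$ does not increase the distance to $\theta^*$. The conditional expectation in the statement is therefore at most
\[
\norm{\theta-\theta^*}_2^2-2\inp{\theta-\theta^*}{w'}+\sum_iw_i'\le\norm{\theta-\theta^*}_2^2-2k .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:learning}
Step (b) uses at most $n\Theta^C$ values of $f$. With probability at least $1-2^{-R^2}$, its output satisfies $\Phi(\hat\theta)\le2\Xi$.
\end{proposition}
\begin{proof}
In one iteration, the score costs at most $\Theta^C$ values. The numbers $\tilde a_i$, if computed, cost at most $\Theta^C/V_s$. By the stopping rule, the total is at most $(R^2+1)\Theta^C(T+4TH)$. Since $T\le8n\Theta^4$, this gives the stated cost.

In an idealized run, let $s_*$ be the first $s$ with $\Phi(\theta^s)\le\Xi$. Summing Lemma~\ref{lem:drift} for the process stopped at $s_*$ and using \eqref{eq:diameter} gives
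\[
2k\sum_{s=0}^{T-1}\Prob(s_*>s)\le\norm{\theta^0-\theta^*}_2^2\le2k2^H .
\]
Thus $\Prob(s_*\ge T)\le2^H/T=1/4$. The final value of the variable $\mathrm{cost}$ has expectation $TH\log2$, so it exceeds $4TH$ with probability at most $1/4$. With probability at least $1/2$, the run therefore records a point with $\Phi\le\Xi$ even when the stopping rule is enforced. All $R^2+1$ independent runs fail to do so with probability at most $2^{-R^2-1}$.

Couple the actual and idealized runs through the same random numbers. At most $(R^2+1)T(|\cP|+D)$ estimates are computed. By the choice of $\zeta$, none of them is replaced, except with probability $2^{-R^2-1}$. Outside the two exceptional events, the minimality of the score of $\hat\theta$ gives
\[
(1-\varepsilon)\Phi(\hat\theta)-3\cE\le(1+\varepsilon)\Xi+3\cE .
\]
This implies $\Phi(\hat\theta)\le2\Xi$.
\end{proof}

\subsection{Variance of the estimator}

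\begin{theorem}\label{thm:oracle}
There is an absolute constant $C_1$ such that, for every $R\ge1$ and every $\psi\in L^2_\rho(\Gamma;U)$, the estimator $\cQ_R\psi$ uses at most $n\Theta^{C_1}=n^{1+o(1)}$ values of $\psi$ and satisfies
\begin{equation}\label{eq:oracle}
\E[\cQ_R\psi]=\bar\psi,\qquad\E\norm{\cQ_R\psi-\bar\psi}_U^2\le\cE_R(\psi)^2+2^{-R^2}\Var\psi .
\end{equation}
\end{theorem}
\begin{proof}
First condition on the folded function $f$. If $\Phi(\hat\theta)\le2\Xi$, then \eqref{eq:cubature} and \eqref{eq:filter-tail} bound the variance of $Q_{\hat\theta}f$, given $\hat\theta$, by
\[
\Theta^C\Big(\frac{4|\cP|\,\Xi^2}{n}+\cE_R(f)^2\Big).
\]
This is at most a fixed power of $\Theta$ times $\cE_R(f)^2$, because $2^H/n\le2\Theta^4$. For every $\hat\theta$, \eqref{eq:cubature} also bounds this variance by $\Theta^C\Var f$. By Proposition~\ref{prop:learning}, there is an absolute constant $C_0$ such that
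\begin{equation}\label{eq:C0}
\E\big[\norm{Q_{\hat\theta}f-\bar f}_U^2\,\big|\,f\big]\le\Theta^{C_0}\big(\cE_R(f)^2+2^{-R^2}\Var f\big).
\end{equation}
The copies in step (c) are independent and unbiased given $f$ and $\hat\theta$. Hence
\begin{equation}\label{eq:conditional}
\E[\cQ_R\psi\mid f]=\bar f,\qquad\E\big[\norm{\cQ_R\psi-\bar f}_U^2\,\big|\,f\big]\le\tfrac12\big(\cE_R(f)^2+2^{-R^2}\Var f\big).
\end{equation}
The bound on the number of evaluations follows from Propositions~\ref{prop:cubature} and~\ref{prop:learning}.

It remains to average over the folding. For finite $S\subset\cI$, let $h_*S\subset[D]$ be the set of values that $h$ takes an odd number of times on $S$. For fixed $h$ and $A\subset[D]$,
\[
\hat f(A)=\sum_{S:\,h_*S=A}\hat\psi(S)\chi_S(\xi),\qquad
\E_\xi\norm{\hat f(A)}_U^2=\sum_{S:\,h_*S=A}\norm{\hat\psi(S)}_U^2 ,
\]
where the first series converges in $L^2$ with respect to $\xi$. If $S\ne\emptyset$, conditioning on all but one of the values of $h$ on $S$ shows that $\Prob(h_*S=\emptyset)\le1/D$. Consequently
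\begin{equation}\label{eq:fold}
\E[\bar f]=\bar\psi,\qquad\E\norm{\bar f-\bar\psi}_U^2\le\frac{\Var\psi}{D},\qquad\E[\Var f]\le\Var\psi .
\end{equation}

Given an admissible $\pi$ on $\cI$, put $\pi_d'=\sup\{\pi_i:h(i)=d\}$ for $d\in[D]$, with $\sup\emptyset=0$. Then $\pi'$ is admissible. Moreover $|h_*S|\le|S|$ and $(\pi')^{h_*S}\ge\pi^S$. In \eqref{eq:benchmark} each squared coefficient has weight $0$, $1/n$ or $1$. The last two inequalities show that the weight of $h_*S$ under $\pi'$ is at most the weight of $S$ under $\pi$. Taking expectations and then the infimum over $\pi$ gives $\E[\cE_R(f)^2]\le\cE_R(\psi)^2$.

By \eqref{eq:conditional}, the errors $\cQ_R\psi-\bar f$ and $\bar f-\bar\psi$ are orthogonal. Adding their second moments and using \eqref{eq:fold} with $D=2^{R^2+1}$ proves \eqref{eq:oracle}.
\end{proof}

The next result bounds the benchmark on the two regularity classes.

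\begin{proposition}\label{prop:decay}
Let $\cC$ be $\cD(\eta,B,M)$ or $\cH(\eta,B,M)$, and let $0<r<2\eta+1/2$. There is a constant $C(r,\eta,B)$ such that
\[
\cE_R(\psi)\le C(r,\eta,B)\,M\,2^{-rR}\qquad\text{for all }\psi\in\cC\text{ and }R\ge1 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:decay}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:oracle} and Proposition~\ref{prop:decay} also give a result on quadrature alone. The estimator $\cQ_R$ uses only function values, and it has every order below $2\eta+1/2$, uniformly on each class and simultaneously for all $\eta$, $B$ and $M$.
\end{remark}

\subsection{Convergence of SG-LA}

Write $\Theta_R$ for the number $\Theta$ in \eqref{eq:parameters}. By Theorem~\ref{thm:oracle}, computing $u_R$ takes at most
\[
\mathcal W_R:=\sum_{j=1}^R\lceil4\kappa^2j^2\rceil\,2^j\,\Theta_j^{C_1}
\]
gradient evaluations. For every $\delta>0$ there is a constant $C(\delta)$ such that
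\begin{equation}\label{eq:work}
\mathcal W_R\le C(\delta)\,\kappa^2\,2^{(1+\delta)R}.
\end{equation}
For a budget $N\ge1$, let $u^{(N)}=u_R$, where $R\ge0$ is the largest integer with $\mathcal W_R\le N$.

\begin{theorem}\label{thm:main}
Let $Y$ be uniform on $[-1,1]^{\N}$, and let Assumptions~\ref{ass:convex} and~\ref{ass:lip} hold.
\begin{enumerate}[label=(\roman*)]
\item For every $R\ge1$, Algorithm~\ref{alg:sgla} satisfies
\begin{equation}\label{eq:main-oracle}
\E\norm{u_R-u^*}_U^2\le\frac{\cE_R(\psi^*)^2}{2L^2}+2^{-R^2}\Big(\norm{u_0-u^*}_U^2+\frac{2\norm{\psi^*}^2}{L^2}\Big).
\end{equation}
\item Suppose also that $\psi^*$ belongs to $\cD(\eta,B,M)$ or to $\cH(\eta,B,M)$. For every $0<r<2\eta+1/2$ there is a constant $C(r,\eta,B)$ such that, for all $N\ge1$,
\begin{equation}\label{eq:main-rate}
\big(\E\norm{u^{(N)}-u^*}_U^2\big)^{1/2}\le C(r,\eta,B)\Big(\norm{u_0-u^*}_U+\frac ML\Big)\Big(\frac{\kappa^2}{N}\Big)^{r}.
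\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\sigma_R^2=\cE_R(\psi^*)^2+2^{-R^2}\norm{\psi^*}^2$. Condition on the current point $u$ in stage $R$, and let $G=\cQ_R[\nabla g(u,\cdot)]$. By Theorem~\ref{thm:oracle}, $\E[G]=\nabla J(u)$. Assumption~\ref{ass:lip} gives $\norm{\nabla g(u,\cdot)-\psi^*}\le L\norm{u-u^*}_U$. Together with \eqref{eq:oracle}, \eqref{eq:E-lip} and $2^{-R^2}\le1/2$, this yields
\[
\E\norm{G-\nabla J(u)}_U^2\le2\sigma_R^2+3L^2\norm{u-u^*}_U^2 .
\]
We also have $\norm{\nabla J(u)}_U\le L\norm{u-u^*}_U$ and $\inp{\nabla J(u)}{u-u^*}_U\ge\alpha\norm{u-u^*}_U^2$. Therefore
\begin{align*}
\E\norm{u-\tau G-u^*}_U^2&\le(1-2\tau\alpha+4\tau^2L^2)\norm{u-u^*}_U^2+2\tau^2\sigma_R^2\\
&=\Big(1-\frac1{4\kappa^2}\Big)\norm{u-u^*}_U^2+2\tau^2\sigma_R^2 .
\end{align*}
Let $e_R=\E\norm{u_R-u^*}_U^2$. Iterating over the $\lceil4\kappa^2R^2\rceil$ steps of the stage gives
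\begin{equation}\label{eq:recursion}
e_R\le2^{-R^2}e_{R-1}+\frac{\sigma_R^2}{2L^2}.
\end{equation}
Since $\sigma_R^2\le\frac32\norm{\psi^*}^2$, induction shows that $e_R\le e_0+\frac32\norm{\psi^*}^2/L^2$ for all $R$. Using this bound for $e_{R-1}$ in \eqref{eq:recursion} proves (i).

For (ii), choose $\delta>0$ with $r':=(1+\delta)r<2\eta+1/2$. In both classes $\norm{\psi^*}\le M$. By (i) and Proposition~\ref{prop:decay},
\[
e_R^{1/2}\le C(r',\eta,B)\big(e_0^{1/2}+M/L\big)2^{-r'R}\qquad\text{for all }R\ge0 .
\]
The index $R$ that defines $u^{(N)}$ satisfies $N<\mathcal W_{R+1}$. By \eqref{eq:work}, $2^{-r'R}\le C(r,\delta)(\kappa^2/N)^r$, which proves \eqref{eq:main-rate}.
\end{proof}

\subsection{Lower bounds}

It suffices to consider $U=\mathbb R$ and the problems
\begin{equation}\label{eq:hard}
g(u,y)=\tfrac12u^2-u f(y).
\end{equation}
Here $\alpha=L=1$, $u^*=\bar f$ and $\psi^*=\bar f-f$. Evaluating $g$ or $\nabla g$ at $(u,y)$ reveals no more than $f(y)$.

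We call a method \emph{linear} if, on these problems, its output has the form $\omega_0+\sum_{t=1}^N\omega_tf(Y^{(t)})$, where the joint law of the weights and nodes does not depend on $f$. Randomized QMC and sparse grid discretizations are linear. So is SG-LSCV with spaces, sampling measures and step sizes fixed in advance. Indeed, its least-squares fit is linear in the stored gradients, and its conditioning test depends only on the nodes.

\begin{theorem}\label{thm:lower}
Let $\cC$ be $\cD(\eta,B,M)$ or $\cH(\eta,B,M)$. There is a constant $c=c(\eta,B)>0$ such that the following holds for every $N\ge1$. The suprema are over problems \eqref{eq:hard} with $\psi^*\in\cC$ and $|u^*|\le M$.
\begin{enumerate}[label=(\roman*)]
\item The output $\hat u$ of any adaptive randomized method with at most $N$ evaluations satisfies
\[
\sup\big(\E|\hat u-u^*|^2\big)^{1/2}\ge\frac{cM\,N^{-(2\eta+1/2)}}{\sqrt{\log(4N)}} .
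\]
This remains true if the method is given the sequence $b$ or $\varrho$.
\item The output of any linear method with at most $N$ evaluations satisfies
\[
\sup\big(\E|\hat u-u^*|^2\big)^{1/2}\ge cM\,N^{-1/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cC'$ be the class $\cC$ with $M/2$ in place of $M$. If $f\in\cC'$, then $\psi^*\in\cC$ and $|u^*|\le M$.

(i) Let $K=2N$, and let $Z$ be a $K\times K$ matrix of independent standard Gaussians. Put
\[
f(y)=\lambda\sum_{i,j\le K}Z_{ij}y_iy_j,\qquad t=3\sqrt{\log(2K)},\qquad\lambda=\frac{c_1M}{t\,K^{2\eta+1}} .
\]
By a union bound, $\max_{i,j}|Z_{ij}|\le t$ with probability at least $9/10$. We claim that $f\in\cC'$ on this event, if $c_1=c_1(\eta,B)$ is small enough.

For $\cD$, take $b_j=(B/(2K))^{1/p}$ for $j\le K$. The derivatives of orders $0$, $1$ and $2$ are bounded by $\lambda tK^2$, $2\lambda tK$ and $2\lambda t$, and the higher ones vanish. The claim follows because $2\eta+1=2/p$ and $p<1$.

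For $\cH$, take $\varrho_j=(2K/B)^\eta$ for $j\le K$. The monomials $y_i$ and $y_iy_j$, $i<j$, are orthogonal. This gives $\sum_{|\nu|=m}\norm{\partial^\nu f}^2\le4\lambda^2t^2K^2$ for $m=0,1,2$, and the claim follows again. In both cases the rest of the sequence is chosen to use at most $B/2$ of the allowed sum. The sequence does not depend on $Z$, so revealing it gives no information.

Fix the random seed of the method. An evaluation at $y$ reveals the Frobenius inner product of $Z$ with $\tilde y\tilde y^\top$, where $\tilde y=(y_1,\dots,y_K)$. Condition on these observations one after another. The component of $Z$ orthogonal to the queried matrices remains standard Gaussian. Every matrix in their span has rank at most $N$, so its squared Frobenius distance to the identity is at least $K-N=N$. Hence $u^*=\lambda\tr Z/3$ is conditionally Gaussian with variance at least $\lambda^2N/9$. It follows that $|\hat u-u^*|\ge\lambda\sqrt N/6$ with probability at least $3/5$.

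With probability at least $1/2$ over $Z$ and the seed, this inequality holds and $f\in\cC'$. Thus it holds with probability at least $1/2$ for some fixed $f\in\cC'$, which proves (i).

(ii) For a suitable $c_2=c_2(\eta,B)>0$, all functions $\pm c_2My_iy_j$ with $i,j\in\N$ belong to $\cC'$. Suppose that the root mean squared error is at most $c_2M\epsilon$ on each of them. Using both signs removes $\omega_0$. The entries $X_{ij}=\sum_{t\ge1}\omega_tY_i^{(t)}Y_j^{(t)}$ therefore satisfy
\[
\E|X_{ij}-\delta_{ij}/3|^2\le\epsilon^2 .
\]
For any $K$, the matrix $X=(X_{ij})_{i,j\le K}$ has rank at most $N$, so $|\tr X|\le\sqrt N\norm X_F$. Taking $L^2$ norms gives
\[
K(1/3-\epsilon)\le\sqrt N\big(\sqrt K/3+K\epsilon\big).
\]
Letting $K\to\infty$, we obtain $\epsilon\ge1/(3+3\sqrt N)$.
\end{proof}

\section{Application to elliptic optimal control}\label{sec:pde}

Let $\Omega$ be a bounded Lipschitz domain and $U=L^2(\Omega)$. Consider the diffusion coefficient
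\[
a(\cdot,y)=a_0+\sum_{j\ge1}y_j\varphi_j,\qquad a_0\in L^\infty(\Omega),\qquad a_0-\sum_j|\varphi_j|\ge a_{\min}>0 .
\]
Let $\mathcal S(y)u\in H_0^1(\Omega)$ be the weak solution $z$ of $-\operatorname{div}(a(\cdot,y)\nabla z)=u$. For a target $z_d\in U$ and $\alpha>0$, put
\[
g(u,y)=\tfrac12\norm{\mathcal S(y)u-z_d}_U^2+\tfrac\alpha2\norm u_U^2 .
\]

\begin{proposition}\label{prop:pde}
For this problem, SG-LA has root mean squared error $O(N^{-r})$ after at most $2N$ PDE solves in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\sum_j\norm{\varphi_j}_{L^\infty}^p<\infty$ for some $0<p<1$, and $r<2/p-1/2$.
\item $\big\lVert\sum_j\varrho_j|\varphi_j|\big\rVert_{L^\infty}<a_{\min}$ for a positive sequence with $\sum_j\varrho_j^{-1/\eta}<\infty$, $\eta>0$, and $r<2\eta+1/2$.
\end{enumerate}
The implied constant does not depend on how the functions $\varphi_j$ are numbered.
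\end{proposition}
\begin{proof}
The operators $\mathcal S(y):U\to U$ are self-adjoint and uniformly bounded, and
\[
\nabla g(u,y)=\mathcal S(y)^2u-\mathcal S(y)z_d+\alpha u .
\]
Hence Assumptions~\ref{ass:convex} and~\ref{ass:lip} hold with $L=\alpha+\sup_y\norm{\mathcal S(y)}_{U\to U}^2$.

In case (i), put $b_j=\norm{\varphi_j}_{L^\infty}/a_{\min}$. By \cite{CDS}, $\norm{\partial^\nu\mathcal S(y)}_{U\to U}\le C(\Omega,a_{\min})|\nu|!\,b^\nu$. We apply Leibniz's rule together with
\[
\sum_{\mu\le\nu}\binom\nu\mu|\mu|!\,|\nu-\mu|!=(|\nu|+1)!\le2^{|\nu|}|\nu|! .
\]
This shows that $\psi^*$ satisfies Definition~\ref{def:classes}(i) with any positive $\ell^p$ sequence that dominates $2b$.

In case (ii), fix $y\in\Gamma$ and $K\in\N$. By the complex Lax--Milgram lemma, the map $t\mapsto\psi^*(y+t)$, $t\in\mathbb C^K$, is holomorphic near the polydisc $\{|t_j|\le\varrho_j\}$. It is bounded there by a constant $M$ independent of $y$ and $K$. Parseval's identity on the torus $\{|t_j|=\varrho_j\}$ gives
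\[
\sum_{\nu\in\N_0^K}\frac{\varrho^{2\nu}}{(\nu!)^2}\norm{\partial^\nu\psi^*(y)}_U^2\le M^2 .
\]
Integrating in $y$ and letting $K\to\infty$ gives Definition~\ref{def:classes}(ii). In both cases Theorem~\ref{thm:main} applies.
\end{proof}

For example, take $p=1/2$ in case (i). The exponent offered by \cite{NRS} is at most $2$, and that of Smolyak quadrature \cite{ZS} is $3$, both with known $b$. Proposition~\ref{prop:pde} gives every exponent below $7/2$ with a black-box solver. The rules $Q_\theta$ may have negative weights. This does no harm to convexity, since SG-LA uses them only as unbiased gradient estimators. Theorem~\ref{thm:lower} concerns the regularity classes, and we do not claim a lower bound for this particular equation.

\section{Conclusions}

For strongly convex problems with mean-square Lipschitz gradients and independent uniform parameters, we determined the minimax convergence exponent on the classes $\cD$ and $\cH$. It equals $2\eta+1/2$ in terms of gradient evaluations, whether or not the anisotropy is known. Regularity is needed only at the minimizer. The method never approximates the gradient as a function of the parameters. It learns only the lengths of about $n$ variables, and these suffice to integrate up to about $n^2$ terms exactly.

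The proof relies on the fact that a uniform variable is linear in its binary digits, so it does not cover Gaussian parameters. We also leave open whether the factor $n^{o(1)}$ can be made polylogarithmic, and whether the learning step has an implementation that is competitive at moderate accuracy.

\appendix

\section{Proof of Proposition~\ref{prop:cubature}}\label{app:cubature}

We use the standard fact that $\F_2[t]$ contains at least $2^d/(2d)$ irreducible polynomials of each degree $d\ge1$ \cite[Chapter 19]{Shoup}.

\paragraph{Step 1: groups.}
Call $i$ \emph{active} if $\theta_i\le H-1$. For such $i$ we have $2^{-\theta_i}\le2(2^{-\theta_i}-2^{-H})$, so the sum of $2^{-\theta_i}$ over active indices is at most $2k$. Sort all indices by nondecreasing $\theta_i$ and deal them cyclically into $2k$ groups. Let $j(i)$ be the position of $i$ in its group. An active $i$ is preceded in the sorted list by at least $2k(j(i)-1)$ active indices. Hence $j(i)\le2^{\theta_i}+1\le2^{\theta_i+1}$. Put
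\[
d_i=\log_2j(i)+\log_2\big(1+\log_2j(i)\big)+6 .
\]
For active $i$ we have $d_i\le\theta_i+\log_2(2+\theta_i)+7$. Suppose that $S$ consists of at most $k$ active indices and that $\theta(S)\le2H$. By concavity of the logarithm,
\begin{equation}\label{eq:W}
d(S)\le W:=2H+k\log_2(2+2H/k)+7k .
\end{equation}
Set $R'=\lceil W/2\rceil+k$. Then $R'\le CR$ and $2^{R'}\le n\Theta^C$.

\paragraph{Step 2: a rule for one group.}
Fix a group $\gamma$ and a level $m\ge1$. List the irreducible polynomials of degree different from $m$ by nondecreasing degree. For $i$ in the group, let $\mathsf P_i$ be the $j(i)$-th of them. Then $\deg\mathsf P_i\le d_i$. To see this, put $s=\log_2j(i)$ and $d=\lceil s+\log_2(1+s)+4\rceil$. We have $d+1\le d_i$, $2^d\ge16(1+s)j(i)$ and $d\le8(1+s)$. So each of the degrees $d$ and $d+1$ has at least $j(i)$ irreducible polynomials.

Draw $\mathsf G$ uniformly among the irreducible polynomials of degree $m$, and identify the field $\F_2[t]/(\mathsf G)$ with $\F_2^m$. If $d_i\le2m$, put
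\[
\mathsf v_i=\mathsf P_i'/\mathsf P_i\bmod\mathsf G ,
\]
where the prime denotes the formal derivative. Otherwise draw $\mathsf v_i$ independently and uniformly from $\F_2^m$. For $z\in\F_2^m$, let $A(z)$ be the set of $i$ in the group with $z\cdot\mathsf v_i=1$. Define
\[
\mathcal A_{\gamma,m}f(x)=2^{-m}\sum_{z\in\F_2^m}f\big(x^{A(z)}\big),\qquad\mathcal A_{\gamma,0}=\mathrm{Id},\qquad\mathcal A_{\gamma,-1}=0 .
\]
The draws for different pairs $(\gamma,m)$ are independent. Write $S_\gamma$ for the part of $S$ in group $\gamma$. Then $\mathcal A_{\gamma,m}\chi_S=Z_{\gamma,m}(S)\chi_S$, where $Z_{\gamma,0}=1$ and, for $m\ge1$, $Z_{\gamma,m}(S)$ is the indicator of $\sum_{i\in S_\gamma}\mathsf v_i=0$. We claim that, for $S_\gamma\ne\emptyset$ and $m\ge0$,
\begin{equation}\label{eq:code}
Z_{\gamma,m}(S)=0\ \text{ if }d(S_\gamma)\le2m,\qquad\Prob\big(Z_{\gamma,m}(S)=1\big)\le(1+2m)\,|S_\gamma|\,2^{-m}.
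\end{equation}

The case $m=0$ is trivial. If some $i\in S_\gamma$ has $d_i>2m$, then the first statement is vacuous and the probability is $2^{-m}$. Otherwise let $\mathsf F=\prod_{i\in S_\gamma}\mathsf P_i$, so that $\sum_{i\in S_\gamma}\mathsf v_i=\mathsf F'/\mathsf F\bmod\mathsf G$. In characteristic two we can write $\mathsf F=\mathsf A^2+t\,\mathsf B^2$, and then $\mathsf F'=\mathsf B^2$. Here $\mathsf B\ne0$, because $\mathsf F$ is squarefree and not constant. Also $2\deg\mathsf B<\deg\mathsf F$. The sum vanishes exactly when $\mathsf G$ divides $\mathsf B$, which is impossible if $\deg\mathsf F\le2m$. In general, $\mathsf B$ has at most $\deg\mathsf B/m$ irreducible factors of degree $m$. The probability is therefore at most $2^{-m}\deg\mathsf F\le2m|S_\gamma|2^{-m}$. This proves \eqref{eq:code}.

\paragraph{Step 3: combination of the groups.}
Let $A_0$ be the set of inactive indices. Draw an independent uniform point $X\in\{\pm1\}^D$, and define
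\[
Q_\theta f=\Bigg[(\mathrm{Id}-\Delta_{A_0})\sum_{\mathbf m\in\N_0^{2k},\ |\mathbf m|\le R'}\ \prod_{\gamma=1}^{2k}\big(\mathcal A_{\gamma,m_\gamma}-\mathcal A_{\gamma,m_\gamma-1}\big)f\Bigg](X).
\]
This uses at most $2\binom{R'+2k}{2k}2^{2k+R'}\le n\Theta^C$ values of $f$. The sum over $\mathbf m$ multiplies $\chi_S$ by a random number $\beta(S)$, with $\beta(\emptyset)=1$. The factor $\mathrm{Id}-\Delta_{A_0}$ keeps the sets with $|S\cap A_0|$ even. Averaging over $X$ shows that $Q_\theta f$ is unbiased and that
\begin{equation}\label{eq:multiplier}
\E\norm{Q_\theta f-\bar f}_U^2=\sum_{S\ne\emptyset,\ |S\cap A_0|\text{ even}}\E[\beta(S)^2]\,\norm{\hat f(S)}_U^2 .
\end{equation}
For every $S$ we have $|\beta(S)|\le\binom{R'+2k}{2k}\le\Theta^C$. This accounts for the term $\norm{f^>}^2$ in \eqref{eq:cubature}.

Now let $1\le|S|\le k$, and suppose that $S$ meets $q$ groups. The other groups contribute only through $m_\gamma=0$. Hence $\beta(S)$ is the coefficient of $t^{R'}$ in the formal series
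\[
(1-t)^{q-1}\prod_{\gamma:\,S_\gamma\ne\emptyset}\ \sum_{m\ge0}Z_{\gamma,m}(S)\,t^m .
\]
It is thus a combination of at most $\binom{R'+k}k$ products $\prod_{\gamma:S_\gamma\ne\emptyset}Z_{\gamma,m_\gamma}(S)$, with coefficients bounded by $2^k$. In each product, $|\mathbf m|>R'-k\ge W/2\ge R$. By independence, \eqref{eq:code} and the inequality of arithmetic and geometric means, such a product equals $1$ with probability at most
\[
2^{-|\mathbf m|}\prod_{\gamma:\,S_\gamma\neq\emptyset}(1+2m_\gamma)|S_\gamma|\le\frac{2^k}{n}\Big(1+\frac{2R'}k\Big)^k .
\]
Minkowski's inequality gives $\E[\beta(S)^2]\le\Theta^C/n$.

Finally, suppose in addition that $\theta(S)\le2R+8k=2H-2$. Then $S$ has at most one inactive index. If it has one, it does not occur in \eqref{eq:multiplier}. If it has none, then $d(S)\le W$ by \eqref{eq:W}. By \eqref{eq:code}, a nonzero product requires $2m_\gamma<d(S_\gamma)$ for every group met by $S$, and hence $|\mathbf m|<W/2$. No such product occurs, so $\beta(S)=0$. This proves \eqref{eq:cubature}.\qed

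\section{Proof of Proposition~\ref{prop:decay}}\label{app:decay}

\paragraph{Step 1: a common form of the two classes.}
There are $\sigma\in[0,1)$ and a positive sequence $\beta$ with $\sum_j\beta_j\le C(\eta,B)$ such that
\begin{equation}\label{eq:common}
\sum_\nu\frac{\norm{\partial^\nu\psi}^2}{(\nu!)^2\big((|\nu|!)^\sigma\beta^\nu\big)^{2\eta}}\le2M^2 .
\end{equation}
For $\cH$, take $\sigma=0$ and $\beta_j=\varrho_j^{-1/\eta}$. For $\cD$, take $\sigma=1/(2\eta)<1$ and $\beta_j=(2B)^{1/(2\eta)}b_j^p$. Since $2\eta p=2-p$, we have $b_j^2\beta_j^{-2\eta}=b_j^p/(2B)$. By the multinomial theorem, the left-hand side of \eqref{eq:common} is then at most
\[
M^2\sum_\nu\frac{|\nu|!}{\nu!}\prod_j\Big(\frac{b_j^p}{2B}\Big)^{\nu_j}\le M^2\sum_{m\ge0}2^{-m}=2M^2 .
\]

\paragraph{Step 2: Walsh coefficients.}
For finite $S\subset\N\times\N$, let $\nu(S)_j$ be the number of elements of $S$ with first entry $j$, and let $\ell(S)=\sum_{(j,l)\in S}l$. If $V$ is uniform on $[-1,1]$, a smooth function $F$ satisfies
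\[
\tfrac12\big(F(t+2^{-l})-F(t-2^{-l})\big)=2^{-l}\,\E\big[F'(t+2^{-l}V)\big].
\]
Applying this once for each element of $S$ gives
\[
\hat\psi(S)=2^{-\ell(S)}\,\E\big[\partial^{\nu(S)}\psi(Y^S)\big].
\]
Here $Y^S\in\Gamma$ is obtained by replacing the digits in $S$ with independent copies of $V$.

Consider a coordinate in which some digit is replaced, and let $l$ be the first such digit. The preceding digits take $2^{l-1}$ equally likely values with spacing $2^{2-l}$. Adding $2^{-l}V$ gives a Lebesgue density bounded by $1$, and adding the remaining independent terms preserves this bound. The law of $Y^S$ therefore has density at most $2^{|S|}$ with respect to $\rho$. By Jensen's inequality,
\begin{equation}\label{eq:walsh-coef}
\norm{\hat\psi(S)}_U^2\le2^{|S|}\,4^{-\ell(S)}\,\norm{\partial^{\nu(S)}\psi}^2 .
\end{equation}

Put $\lambda_{j,l}=\beta_j2^{(2-l)/(2\eta)}$. The sum of these numbers is at most a constant $B'=B'(\eta,B)$. We use
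\[
\sum_{1\le l_1<\dots<l_m}2^{-(l_1+\dots+l_m)}=\prod_{i=1}^m\frac1{2^i-1}\le\frac{2^m}{(m!)^2},
\]
where the inequality follows from $i^2\le2(2^i-1)$. With \eqref{eq:walsh-coef}, this gives for every $\nu$
\[
\sum_{S:\,\nu(S)=\nu}\frac{\norm{\hat\psi(S)}_U^2}{(\lambda^S)^{2\eta}}
\le\frac{\norm{\partial^\nu\psi}^2}{(\beta^\nu)^{2\eta}}\,2^{-|\nu|}\sum_{S:\,\nu(S)=\nu}2^{-\ell(S)}
\le\frac{\norm{\partial^\nu\psi}^2}{(\nu!)^2(\beta^\nu)^{2\eta}} .
\]
Hence \eqref{eq:common} implies
\begin{equation}\label{eq:walsh-sum}
\sum_S\omega_S^{-2\eta}\norm{\hat\psi(S)}_U^2\le2M^2,\qquad\omega_S:=(|S|!)^\sigma\lambda^S .
\end{equation}

\paragraph{Step 3: choice of $\pi$.}
Since $\cE_R(\psi)\le M$, we may assume that $R$ is larger than a constant depending on $r$, $\eta$ and $B$. If $|S|=m$, then $\lambda^S\le(B')^m/m!$, and so $\omega_S\le(B')^m/(m!)^{1-\sigma}$. Our choice of $k$ gives $(k\log k)/R\to\infty$. For large $R$ we therefore have $\omega_S^{\eta}\le n^{-r}$ whenever $|S|>k$. By \eqref{eq:walsh-sum},
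\[
\norm{\psi^>}^2\le2M^2n^{-2r}.
\]

Next let $\pi_i=\min\{1,k^\sigma\lambda_i\}$. For large $R$ we have $k^\sigma B'\le k$, so $\pi$ is admissible. For $|S|\le k$, the bounds $|S|!\le k^{|S|}$ and $\max\{1,t\}\le e^t$ give
\[
\omega_S\le\prod_{i\in S}k^\sigma\lambda_i\le\pi^S\exp\Big(\sum_ik^\sigma\lambda_i\Big)\le e^k\pi^S .
\]
Using \eqref{eq:walsh-sum} once more,
\[
\cE_R(\psi)^2\le2M^2\big(e^{2\eta k}\,n^{-4\eta-1}+n^{-2r}\big).
\]
Since $k=o(R)$ and $2r<4\eta+1$, the proposition follows.\qed

\end{document}
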